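# Cube Root Asymptotics without Mixing: Conditional Smoothness, Ergodicity and Long Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kim–Pollard limit theorem for M-estimators has been extended to time series, and to criteria with a bandwidth $h_n$, under geometric mixing. We replace mixing by conditions on the law of an observation given its past. Let the data be stationary and ergodic, and let the usual smoothness, envelope and covariance conditions hold conditionally. Then a consistent estimator converges at the rate $(nh_n)^{-1/3}$ if and only if an average conditional score is of at most this order, and it has the Kim–Pollard limit if that score is of smaller order. Suppose further that the data are driven by independent innovations whose Lipschitz influence at lag $j$ is $O(j^{-\gamma})$ with $\gamma>1/2$, and that the criterion satisfies a thin-edge condition and a locally uniform covariance condition. Then the Kim–Pollard limit always holds about a random center and is asymptotically independent of that center, even when the center converges more slowly than the cube root rate. This yields a necessary and sufficient condition for the classical limit. We apply the results to maximum score estimation, modal regression with long memory errors, and local predictive intervals.

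## 1. Introduction

An estimator that maximizes a discontinuous criterion with a smooth expectation often has an error of order $n^{-1/3}$. Its limit is the maximizer of a Gaussian process with parabolic drift. Chernoff (1964) found this for an estimator of the mode, and Kim and Pollard (1990) gave the general theory for independent observations. Seo and Otsu (2013, Theorems 1 and 3; 2018, Theorem 1) extended it to criteria that vary with $n$ and to stationary, geometrically $\beta$-mixing data that satisfy a Lindeberg-type condition. They remark that long memory would call for a very different analysis (2018, footnote 1).

A prototype of the difficulty is the modal regression estimator of Lee (1989),
$$\hat\theta=\arg\max_\theta\sum_{t=1}^n\mathbb I\{|y_t-x_t'\theta|\le1\},$$
in the model
$$y_t=x_t'\theta_0+u_t,\qquad u_t=e_t+\sum_{j\ge1}a_je_{t-j},$$
with $a_j$ of order $j^{-\gamma}$ and $1/2<\gamma<1$. These errors are not geometrically mixing. For $\gamma<5/6$ the intercept converges more slowly than $n^{-1/3}$. The estimator then leaves the usual local window around $\theta_0$, and weak convergence in that window says nothing about the slopes. One has to study the criterion near a random point that depends on the whole sample.

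Neighboring results do not cover this problem. Dedecker, Kroll, Merlevède and Wendler (2026) develop bracketing theory under geometric strong mixing. Anevski and Hössjer (2006) and Anevski (2026) obtain first order limits for monotone estimators under long memory. The closest result in form is that of Chiang and Rafi (2026), who find the sum of a Gaussian vector and an independent Kim–Pollard vector under two-way clustering. Their observations are independent given the cluster shocks. A moving average comes with no such conditioning variables.

This article proves three theorems.

- **Theorem 1** assumes neither stationarity nor mixing. Its conditions concern the average conditional law of the observations. It contains the theorem of Seo and Otsu for criteria whose local increments live on sets of vanishing probability and have nonvanishing normalized variance. This is the usual situation for indicator criteria.
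- **Theorem 2** treats ergodic data with a smooth conditional criterion and conditional envelope and covariance conditions. It characterizes the cube root rate and describes the estimator when that rate fails.
- **Theorem 3**, the main result, gives the Kim–Pollard limit about a random center under Assumption L below, which allows every memory exponent $\gamma>1/2$. It also gives a necessary and sufficient condition for the limit about $\theta_0$.

In the prototype, take a smooth innovation density and bounded, exogenous, weakly correlated regressors. Then the slopes have the same limit as under independence for every $\gamma$, while the intercept changes regime at $\gamma=5/6$. As in Seo and Otsu, the general theorems assume consistency, which we verify in the examples. We do not treat estimated nuisance parameters.

Several tools are borrowed. Splitting an empirical process into a martingale and a smooth part is standard for linear processes; see Wu and Mielniczuk (2002). Lemma M uses the adaptive truncation of Ossiander (1987), whose martingale versions are due to van de Geer (1995) and Nishiyama (2000). The main new step is in Theorem 3, where we reveal all innovations in advance, rounded at a scale slightly above the cube root rate. This determines the random center and leaves the local fluctuations intact. The idea is in the spirit of the contrast between noise stability and noise sensitivity of Benjamini, Kalai and Schramm (1999).

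## 2. Cube root asymptotics with adapted observations

Let $z_1,\dots,z_n$ take values in a standard Borel space and be adapted to a filtration $\{\mathcal F_t\}_{t\in\mathbb Z}$. Both the observations and the filtration may depend on $n$. Write $E_t=E[\,\cdot\mid\mathcal F_t]$. Fix an integer $m\ge1$, let $P_t$ be the conditional law of $z_t$ given $\mathcal F_{t-m}$, and put
$$\mathbb P_nf=\frac1n\sum_{t=1}^nf(z_t),\qquad \bar P_nf=\frac1n\sum_{t=1}^nP_tf.$$

Let $r_n=(nh_n)^{1/3}\to\infty$. The case $h_n=1$ is that of a fixed criterion. Throughout, $\Theta\subset\mathbb R^d$ and the estimator satisfies
$$\mathbb P_nf_{n,\hat\theta}\ge\sup_{\theta\in\Theta}\mathbb P_nf_{n,\theta}-o_p(r_n^{-2}),\qquad \hat\theta\xrightarrow{p}\theta_0\in\operatorname{int}\Theta. \tag{1}$$
Let $\mathcal N\subset\operatorname{int}\Theta$ be a closed ball around $\theta_0$, let $\varepsilon_0>0$ be a small constant, and define
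$$\omega_{\theta,\varepsilon}=\sup_{|\vartheta-\theta|\le\varepsilon}|f_{n,\vartheta}-f_{n,\theta}|.$$
Criteria and suprema are assumed jointly measurable. Constants $C$ may change from line to line.

A *center* is an $\mathcal F_{1-m}$-measurable sequence $\theta_n\xrightarrow{p}\theta_0$. We may assume that it lies in the concentric ball of half the radius of $\mathcal N$. Set
$$\phi_s=r_n^{-1}h_n(f_{n,\theta_n+s/r_n}-f_{n,\theta_n}),\qquad X_t(s)=\phi_s(z_t)-P_t\phi_s,$$
$$Z_n(s)=\sum_{t=1}^nX_t(s)=r_n^2(\mathbb P_n-\bar P_n)(f_{n,\theta_n+s/r_n}-f_{n,\theta_n}).$$

**Definition (Conditional cube root class).** *The criteria form a conditional cube root class with center $\theta_n$ if the following hold.*

**(i)** *$h_n|f_{n,\theta}|\le B_n$ for constants $B_n=o(r_n)$. There are a nonrandom negative definite $V$ and random vectors $\Delta_n=o_p(1)$ such that, for every $\delta_n\to0$ and uniformly in $|u|\le\delta_n$,*
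$$\bar P_n(f_{n,\theta_n+u}-f_{n,\theta_n})=\Delta_n'u+\tfrac12u'Vu+o_p(1)(|u|^2+r_n^{-2}).$$

**(ii)** *There is $L_n=O_p(1)$ such that $h_n\bar P_n\omega_{\theta,\varepsilon}^2\le L_n(\varepsilon+r_n\varepsilon^2)$ for all $\theta\in\mathcal N$ and $1/(nr_n^2)\le\varepsilon\le\varepsilon_0$.*

**(iii)** *There is a nonrandom kernel $H$ such that, for all $s_1,s_2$,*
$$\sum_{1\le i,j\le n,\ |i-j|<m}E_{\min(i,j)-m}[X_i(s_1)X_j(s_2)]\xrightarrow{p}H(s_1,s_2).$$

These are the familiar quadratic, envelope and covariance conditions, with $\bar P_n$ in place of the marginal law. Long range dependence enters through the linear term $\Delta_n$. For the rest of this section we assume (i)–(iii).

We use the inequality of Freedman (1975). Martingale differences $d_t$ with $|d_t|\le b$ satisfy
$$P\Big\{\Big|\sum d_t\Big|>\sqrt{2vy}+2by,\ \sum E_{t-1}d_t^2\le v\Big\}\le2e^{-y}.$$
Write $Mg=\sum_t\{g(z_t)-P_tg\}$. Applying the inequality to each residue class modulo $m$ gives, for $|g|\le b$,
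$$P\Big\{|Mg|>C(\sqrt{vy}+by),\ \sum_tP_tg^2\le v\Big\}\le2me^{-y}. \tag{2}$$
The function $g$ may depend on $\theta_n$, because $\theta_n$ is $\mathcal F_{1-m}$-measurable.

**Lemma M.** *There are $c,C>0$ such that the following holds for large $n$. For every cube $J\subset[-cr_n,cr_n]^d$ of side $\delta\ge1/(nr_n)$ and all $L,x\ge1$, outside an event of probability $Ce^{-x}$, the inequality $L_n\le L$ implies*
$$\sup_{s_1,s_2\in J}|Z_n(s_1)-Z_n(s_2)|\le C\Big\{\sqrt{L(\delta+\delta^2)x}+xB_n/r_n+\sqrt{L/r_n}\Big\}.$$

*Proof.* Work on $\{L_n\le L\}$. Partition $J$ dyadically, and let $k^*$ be the last level whose side $\ell_k=\delta2^{-k}$ is at least $1/(nr_n)$. For $s\in J$, let $\pi_k$ be the center of the level $k$ cube containing $s$. Let $O_k(z)$ be the oscillation of $\phi_\cdot(z)$ over that cube. If $c$ is small, (ii) gives for $k\le k^*$
$$\sum_tP_tO_k^2\le4dL(\ell_k+\ell_k^2)\le v_k:=4dL(\delta+\delta^2)2^{-k}. \tag{3}$$

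Put $y_k=x+dk$ and $b_k=\sqrt{v_k/y_k}$. Let $\tau(z)$ be the first $k<k^*$ with $O_k(z)>b_k$, and let $\tau(z)=k^*$ if there is none. Define
$$U_k=(\phi_{\pi_k}-\phi_{\pi_{k-1}})\mathbb I\{\tau\ge k\},\qquad T_k=O_k\mathbb I\{\tau=k\}.$$
Then $|\phi_s-\phi_{\pi_0}-\sum_{k=1}^{k^*}U_k|\le\sum_{k=0}^{k^*}T_k$, so
$$|Z_n(s)-Z_n(\pi_0)|\le\sum_{k=1}^{k^*}|MU_k|+\sum_{k=0}^{k^*}\Big(|MT_k|+2\sum_tP_tT_k\Big).$$

For $k<k^*$ we have $\sum_tP_tT_k\le v_k/b_k=\sqrt{v_ky_k}$. Since $\ell_{k^*}<2/(nr_n)$, the first bound in (3) and the Cauchy–Schwarz inequality give $\sum_tP_tT_{k^*}\le C\sqrt{L/r_n}$.

As $s$ varies, there are at most $2^{dk}$ pairs $(U_k,T_k)$. For $k\ge1$, both functions are bounded in absolute value by $\min(O_{k-1},b_{k-1})$. Also $T_0\le2B_n/r_n$. Apply (2) with $y=y_k$. Outside an event of probability $C\sum_k2^{dk}e^{-y_k}\le Ce^{-x}$, we obtain for all $s$
$$|MU_k|+|MT_k|\le C\sqrt{v_ky_k}\quad(k\ge1),\qquad |MT_0|\le C(\sqrt{v_0x}+xB_n/r_n).$$
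The bound $\sum_k\sqrt{v_ky_k}\le C\sqrt{v_0x}$ completes the proof. □

**Lemma 1.** *For every $\varepsilon>0$,*
$$\sup_{|s|\le cr_n/2}\{|Z_n(s)|-\varepsilon|s|^2\}=O_p(1).$$
*Moreover, $Z_n$ is asymptotically equicontinuous on compact sets.*

*Proof.* Apply Lemma M to the cubes $[-2^j,2^j]^d$, $j\ge0$, with $x=y+j$. Outside an event of probability $P\{L_n>L\}+Ce^{-y}$,
$$|Z_n(s)|\le C_{L,y}(1+|s|)\log(2+|s|)\quad\text{for all }|s|\le cr_n/2.$$
This proves the first claim.

For the second, cover a compact set by $O(\delta^{-d})$ cubes of side $2\delta$ so that any two points within distance $\delta$ share a cube. Apply Lemma M to each cube with $x=(d+1)\log(1/\delta)$. Then let $n\to\infty$, $\delta\to0$ and $L\to\infty$, in this order. □

The finite dimensional limits come from a martingale decomposition of the type introduced by Gordin (1969).

**Lemma C.** *The finite dimensional laws of $Z_n$ converge to centered normal laws with covariance $H$.*

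*Proof.* We first record a fact. Let $U_t$ be $\mathcal F_{t+j}$-measurable and bounded by constants tending to zero, where $i,j$ are fixed and $i+j\ge1$. Then $\sum|U_t|=O_p(1)$ if and only if $\sum E_{t-i}|U_t|=O_p(1)$, and in that case
$$\sum_t(U_t-E_{t-i}U_t)=o_p(1). \tag{4}$$
Indeed, along each residue class modulo $i+j$, both $\exp\sum(|U_t|-2E_{t-i}|U_t|)$ and $\exp\sum(\frac12E_{t-i}|U_t|-|U_t|)$ are supermartingales once $|U_t|\le1$. This gives the equivalence. Then $\sum E_{t-i}U_t^2=o_p(1)$, and Freedman's inequality gives (4).

Let $X_t$ be a fixed linear combination of the $X_t(s)$, set to zero for $t\notin[1,n]$. Let $\sigma^2$ be the corresponding quadratic form in $H$. We have $|X_t|\le CB_n/r_n\to0$ and $E_{t-m}X_t=0$. By (ii) and the fact above, $\sum X_t^2=O_p(1)$. Put
$$R_t=\sum_{j=1}^{m-1}E_tX_{t+j},\qquad d_t=X_t+R_t-R_{t-1}.$$
Then $E_{t-1}d_t=0$ and $R_{1-m}=R_n=0$, so $\sum_{t=2-m}^nd_t=\sum_tX_t$. Since $R_{t-1}=E_{t-1}(X_t+R_t)$,
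$$\sum_tE_{t-1}d_t^2=\sum_tE_{t-1}\Big[X_t^2+2X_t\sum_{j=1}^{m-1}X_{t+j}\Big]+\sum_t(E_{t-1}R_t^2-R_t^2).$$

By (4), we may replace $E_{t-1}$ by $E_{t-m}$ in the first sum on the right. By (iii), that sum tends to $\sigma^2$ in probability. Next, $\sum_tR_t^2\le m\sum_j\sum_tE_tX_{t+j}^2=O_p(1)$, so the second sum is $o_p(1)$ by (4).

Thus the $d_t$ are uniformly small martingale differences whose conditional variances sum to $\sigma^2+o_p(1)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the result. □

By Lemmas 1 and C, $Z_n(s)+s'Vs/2$ converges weakly on compact sets to a continuous Gaussian process $Z$ with mean $s'Vs/2$ and covariance $H$. The first bound in Lemma 1 passes to the limit, so $Z(s)\to-\infty$ as $|s|\to\infty$.

Whenever we write
$$S=\arg\max_sZ(s),$$
we assume that the maximizer is almost surely unique. This holds if $\operatorname{Var}\{Z(s_1)-Z(s_2)\}>0$ for all $s_1\ne s_2$ (Kim and Pollard, 1990, Lemma 2.6).

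**Theorem 1.** *Let (1) hold for a conditional cube root class with center $\theta_n$.*

**(a)** *For every $\varepsilon>0$,*
$$|\hat\theta-\theta_n+V^{-1}\Delta_n|\le\varepsilon|\Delta_n|+O_p(r_n^{-1}).$$
*In particular, $r_n(\hat\theta-\theta_n)=O_p(1)$ if and only if $r_n\Delta_n=O_p(1)$.*

**(b)** *If $r_n\Delta_n\xrightarrow{p}0$, then for every bounded continuous $\varphi$,*
$$E[\varphi(r_n(\hat\theta-\theta_n))\mid\mathcal F_{1-m}]\xrightarrow{p}E\varphi(S).$$

*Proof.* Put $\hat u=\hat\theta-\theta_n$ and $\zeta=-V^{-1}\Delta_n$. Both are $o_p(1)$. The quadratic in (i) equals a constant plus $(u-\zeta)'V(u-\zeta)/2$. By (1), (i) and Lemma 1, there is $c_0>0$ such that for every $\varepsilon>0$,
$$-o_p(r_n^{-2})\le\mathbb P_n(f_{n,\hat\theta}-f_{n,\theta_n+\zeta})\le-c_0|\hat u-\zeta|^2+\varepsilon(|\hat u|^2+|\zeta|^2)+O_p(r_n^{-2}).$$
Hence $(c_0-2\varepsilon)|\hat u-\zeta|^2\le3\varepsilon|\zeta|^2+O_p(r_n^{-2})$, which proves (a).

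In case (b), $r_n\hat u$ is tight by (a). Uniformly on compact sets,
$$r_n^2\mathbb P_n(f_{n,\theta_n+s/r_n}-f_{n,\theta_n})=Z_n(s)+s'Vs/2+o_p(1).$$
The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives $r_n\hat u\xrightarrow{d}S$.

Now let $A_n\in\mathcal F_{1-m}$ have probability bounded away from zero along a subsequence. Conditioning on $A_n$ preserves $E_{t-m}$ for $t\ge1$, as well as all $o_p$ and $O_p$ statements. The same argument therefore gives $E[\varphi(r_n\hat u)\mid A_n]\to E\varphi(S)$ along that subsequence. It follows that the events $\{\pm(E_{1-m}\varphi(r_n\hat u)-E\varphi(S))>\varepsilon\}$ have probability tending to zero. □

**Remark 1 (The theorem of Seo and Otsu).** Let $\{z_t\}$ be stationary with marginal $P$ and mixing coefficients $\beta_k$, and define
$$g_{n,s,\theta}=(h_nr_n)^{1/2}(f_{n,\theta+s/r_n}-f_{n,\theta}),\qquad g_{n,s}=g_{n,s,\theta_0}.$$
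This is the normalization of Seo and Otsu (2018). Their Lindeberg-type condition is
$$\sup_n\int_0^1\beta^{-1}(u)\psi_{n,s}(u)^2\,du<\infty,$$
where $\psi_{n,s}$ is the inverse tail function of $|g_{n,s}|$. Centering $g_{n,s}$ makes no difference, since $Pg_{n,s}\to0$.

Suppose that for some $s$ we have $p_n=P\{g_{n,s}\neq0\}\to0$ and $\liminf Pg_{n,s}^2>0$, as is usual for indicator criteria. The integral is then at least $\beta^{-1}(p_n)Pg_{n,s}^2$. It stays bounded only if $\beta_m=0$ for some $m$.

With this $m$ and the natural filtration, $P_t=P$. Their quadratic and envelope conditions give our (i) and (ii), with $\theta_n=\theta_0$ and $\Delta_n=0$. The existence of their covariance kernel gives (iii). So Theorem 1 contains their theorem for such criteria, and it does not need their lower bound on $L_2$ distances. We do not claim containment for other criteria.

**Remark 2 (Geometric mixing of infinite range).** Theorem 1 also covers $\beta_k=O(\rho^k)$, $\rho<1$, under a bivariate bound. Keep the boundedness, quadratic and envelope conditions of Seo and Otsu and the existence of their kernel. Replace the Lindeberg-type condition by
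$$h_n\le1,\qquad \log n=o(r_n),\qquad h_nE[\omega_{\theta,\varepsilon}(z_0)\omega_{\theta,\varepsilon}(z_k)]\le C\varepsilon^2\quad(k\ge1).$$

Treat blocks of length $\ell$, a large multiple of $\log n$, as $n_1=\lfloor n/\ell\rfloor$ observations. Use $m=2$, bandwidth $nh_n/n_1$, and criterion $(n_1/n)\sum_{t\in\text{block}}f_{n,\theta}(z_t)$. The discarded observations contribute $o(r_n^{-2})$, and $B_n=O(\ell)=o(r_n)$.

The conditional law of two consecutive blocks differs from the unconditional law by at most $\beta_\ell$ in expected total variation. This is below any prescribed power of $1/n$, so (i)–(iii) can be checked unconditionally. Conditions (i) and (iii) then follow from the quadratic expansion and the existence of the kernel. The left side of (ii) is at most $C(\varepsilon+\ell\varepsilon^2)$.

## 3. Cube root asymptotics with ergodic and long memory observations

In this section, an invertible ergodic measure preserving shift carries $(z_t,\mathcal F_t)$ to $(z_{t+1},\mathcal F_{t+1})$. We assume $h_n\le1$ and $h_n|f_{n,\theta}|\le B$, and write
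$$q_{n,t}(\theta)=P_tf_{n,\theta},\qquad Q_n(\theta)=\bar P_nf_{n,\theta},\qquad \Delta_n=\nabla Q_n(\theta_0).$$
Thus $\Delta_n$ is the average conditional score.

**Assumption E.**

**(a)** *The function $q_{n,0}$ is twice continuously differentiable on $\mathcal N$. There are integrable $D_0$ and $V_0$, with $ED_0=0$ and $V=EV_0$ negative definite, such that for every $\delta_n\to0$,*
$$E|\nabla q_{n,0}(\theta_0)-D_0|+E\sup_{|\theta-\theta_0|\le\delta_n}|\nabla^2q_{n,0}(\theta)-V_0|\to0.$$

**(b)** *$h_nP_0\omega_{\theta,\varepsilon}^2\le L_{n,0}\,\varepsilon$ for all $\theta\in\mathcal N$ and $\varepsilon\le\varepsilon_0$, where $\sup_nEL_{n,0}<\infty$.*

**(c)** *For $0\le k<m$ and all $s_1,s_2$, the variable $E_{-m}[g_{n,s_1}(z_0)g_{n,s_2}(z_k)]$ converges in $L_1$ to some $\Gamma_k(s_1,s_2)$.*

This assumption imposes no rate of decay of dependence.

**Theorem 2.** *Let (1) and Assumption E hold, and define $Z$ by $V$ and*
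$$H(s_1,s_2)=E\Gamma_0(s_1,s_2)+\sum_{k=1}^{m-1}E\{\Gamma_k(s_1,s_2)+\Gamma_k(s_2,s_1)\}.$$

**(a)** *$r_n(\hat\theta-\theta_0)=O_p(1)$ if and only if $r_n\Delta_n=O_p(1)$.*

**(b)** *If $r_n\Delta_n\xrightarrow{p}0$, then $r_n(\hat\theta-\theta_0)\xrightarrow{d}S$.*

**(c)** *If $r_n|\Delta_n|\xrightarrow{p}\infty$, then $\hat\theta-\theta_0=-V^{-1}\Delta_n+o_p(|\Delta_n|)$.*

*Proof.* By Theorem 1, it suffices to check the Definition with $\theta_n=\theta_0$. If $U_{n,0}\to U_0$ in $L_1$, the ergodic theorem shows that the average of $n$ shifts of $U_{n,0}$ tends to $EU_0$ in $L_1$. Hence E(a) gives, for every $\delta_n\to0$,
$$E|\Delta_n|\to0,\qquad E\sup_{|\theta-\theta_0|\le\delta_n}|\nabla^2Q_n(\theta)-V|\to0. \tag{5}$$
This proves (i). Averaging E(b) proves (ii).

Similarly, E(c) gives (iii) with $\phi_s(z_t)=n^{-1/2}g_{n,s}(z_t)$ in place of $X_t(s)$. Since $Eg_{n,s}(z_0)^2=O(1)$, it remains to show that $E(P_0g_{n,s})^2\to0$. Let $G_n$ be the supremum of $|\nabla q_{n,0}(\theta)|$ over $|\theta-\theta_0|\le|s|/r_n$. By E(a), $G_n\to|D_0|$ in $L_1$. The quantity $|P_0g_{n,s}|$ is at most $2B(r_n/h_n)^{1/2}$ and at most $(h_n/r_n)^{1/2}|s|G_n$. Therefore
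$$(P_0g_{n,s})^2\le\min\{2B|s|G_n,\ |s|^2G_n^2/r_n\},$$
which tends to zero in $L_1$ by uniform integrability. □

For $m=1$, both $V$ and $H$ depend only on the marginal law. Then $S$ is the limit under independent sampling.

Theorem 2 leaves two questions open. It gives no limit law when $\Delta_n$ has the exact order $r_n^{-1}$, and it does not describe the remainder in (c). To answer both, we center at the maximizer of $Q_n$.

Choose $\rho_n\to0$ with $E|\Delta_n|=o(\rho_n)$, and let $\bar\theta_n$ maximize $Q_n$ over $|\theta-\theta_0|\le\rho_n$. By (5), with probability tending to one, $Q_n$ is strictly concave on this ball and $\bar\theta_n$ is interior. Hence
$$\bar\theta_n-\theta_0=-\{V+o_p(1)\}^{-1}\Delta_n. \tag{6}$$
Since $\bar\theta_n$ depends on the sample, it is not a center in the sense of Section 2. The next assumption lets us approximate it by a center in a larger filtration.

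**Assumption L.** *Let $z_t=(w_t,e_t)$, where the $e_t$ are i.i.d. random vectors and $w_t=w(\xi_t,e_{t-1},e_{t-2},\dots)$. The process $\{\xi_t\}$ is stationary, ergodic and independent of $\{e_t\}$. Let $m=1$, and let $\mathcal F_t$ be generated by the whole of $\{\xi_s\}$ and by $\{e_s:s\le t\}$.*

**(a)** *Assumption E(a) holds. For all $s_1,s_2$ there is an integrable $\Gamma_0(s_1,s_2)$ such that, for every $\delta_n\to0$,*
$$E\sup_{|\theta-\theta_0|\le\delta_n}|P_0(g_{n,s_1,\theta}\,g_{n,s_2,\theta})-\Gamma_0(s_1,s_2)|\to0.$$

**(b)** *Partition the range of $e_0$ into lattice cubes of side $\eta_n=r_n^{-1}\log^2n$. There is a collection of "regular" cubes of total probability $1-o(1/n)$ such that, for all regular $A$, all $w$, $\theta\in\mathcal N$ and $\varepsilon\le\varepsilon_0$,*
$$E\,\omega_{\theta,\varepsilon}(w,e_0)\le C\varepsilon,\qquad h_nE[\omega_{\theta,\varepsilon}(w,e_0)\mid e_0\in A]\le C\varepsilon/\eta_n.$$

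**(c)** *There is $\gamma>1/2$ such that, for all $j\ge1$ and $\theta\in\mathcal N$, changing $e_{t-j}$ by $y$ changes $\nabla q_{n,t}(\theta)$ by at most $Cj^{-\gamma}|y|$.*

Part (b) is the thin-edge condition. It reflects the fact that a slab of width $\varepsilon$ fills a fraction $O(\varepsilon/\eta_n)$ of a cube of side $\eta_n$. The range $\gamma>1/2$ in (c) is exactly the range in which $j^{-\gamma}$ is square summable. Assumption L implies Assumption E. The joint shift is ergodic because it is the product of an ergodic shift and a Bernoulli shift.

**Theorem 3.** *Let (1) and Assumption L hold, and let $H=E\Gamma_0$.*

**(a)** *Whatever the order of $\Delta_n$,*
$$r_n(\hat\theta-\bar\theta_n)\xrightarrow{d}S.$$
*The limit is asymptotically independent of the center in the following sense. There are $\sigma$-fields $\mathcal E_n$ and $\mathcal E_n$-measurable $\theta_n=\bar\theta_n+o_p(r_n^{-1})$ such that $E[\varphi(r_n(\hat\theta-\theta_n))\mid\mathcal E_n]\xrightarrow{p}E\varphi(S)$ for every bounded continuous $\varphi$.*

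**(b)** *$r_n(\hat\theta-\theta_0)\xrightarrow{d}S$ if and only if $r_n\Delta_n\xrightarrow{p}0$.*

**(c)** *If $r_n\Delta_n\xrightarrow{d}\Delta$, then $r_n(\hat\theta-\theta_0)\xrightarrow{d}S-V^{-1}\Delta$, with $S$ and $\Delta$ independent.*

*Proof.* We may take $\gamma<1$. Let $A_t$ be the cube containing $e_t$, and let $\mathcal E_n=\sigma(\xi_t,A_t:t\in\mathbb Z)$. Given $\mathcal E_n$, the $e_t$ are independent and each is confined to its cube. Call $\mathcal N\cap(\theta_0+n^{-3}\mathbb Z^d)$ the grid.

*Step 1: The rounded innovations determine the center.* By Jensen's inequality, $Q_n^*=E[Q_n\mid\mathcal E_n]$ also satisfies (5), with $\nabla Q_n^*(\theta_0)$ in place of $\Delta_n$. Its maximizer $\theta_n^*$ over $|\theta-\theta_0|\le\rho_n$ is $\mathcal E_n$-measurable. With probability tending to one,
$$E[\nabla Q_n(\theta_n^*)\mid\mathcal E_n]=\nabla Q_n^*(\theta_n^*)=0.$$

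The gradients are bounded, by the first inequality in L(b). We apply the inequality of Efron and Stein (1981) conditionally on $\mathcal E_n$. It bounds the variance of a square integrable function of independent variables by the sum of its expected variances in each variable separately. Each $e_i$ varies by at most $C\eta_n$, so L(c) gives
$$\operatorname{tr}\operatorname{Var}\{\nabla Q_n(\theta_n^*)\mid\mathcal E_n\}\le\frac{C\eta_n^2}{n^2}\sum_{i<n}\Big(\sum_{1\le t\le n,\ t>i}(t-i)^{-\gamma}\Big)^2\le C\eta_n^2n^{1-2\gamma}. \tag{7}$$
Here the inner sum is $O(n^{1-\gamma})$ for $i\ge-n$ and $O(n|i|^{-\gamma})$ for $i<-n$.

The bound in (7) is $o(r_n^{-2})$, because $n^{1-2\gamma}\log^4n\to0$. Let $\theta_n$ be a grid point nearest to $\theta_n^*$. Using (5), we obtain
$$\nabla Q_n(\theta_n)=o_p(r_n^{-1}),\qquad \theta_n-\bar\theta_n=o_p(r_n^{-1}). \tag{8}$$

*Step 2: Revealing the cubes hardly changes the average conditional law.* Put $\mathcal F_t^*=\mathcal F_t\vee\mathcal E_n$. In this filtration $\theta_n$ is a center. The law $P_t^*$ of $z_t$ given $\mathcal F_{t-1}^*$ holds $w_t$ fixed and conditions $e_t$ on $A_t$. Let $\bar P_n^*=n^{-1}\sum_tP_t^*$. Let $I(z)$ be the indicator that the innovation lies in a regular cube.

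Take a nonrandom function $g$ with $|g|\le\omega_{\theta,\varepsilon}$, and put $U_t=h_nI(z_t)P_t^*g$. This variable is adapted to the *original* filtration. In that filtration, L(b) gives
$$E_{t-1}U_t=h_nP_t(Ig),\qquad |U_t|\le C\varepsilon/\eta_n,\qquad E_{t-1}U_t^2\le Ch_n\varepsilon^2/\eta_n.$$
Apply Freedman's inequality with $y$ a large multiple of $\log n$. Outside an event whose probability is any prescribed power of $1/n$,
$$\Big|\sum_t(U_t-E_{t-1}U_t)\Big|\le C\varepsilon\Big(\sqrt{\frac{nh_n\log n}{\eta_n}}+\frac{\log n}{\eta_n}\Big)\le\frac{C\varepsilon r_n^2}{\sqrt{\log n}}.$$

With probability tending to one, $I(z_t)=1$ for all $1\le t\le n$. Dividing by $nh_n=r_n^3$ then gives the first of the two bounds
$$|\bar P_n^*g-\bar P_n(Ig)|\le\frac{C\varepsilon}{r_n\sqrt{\log n}},\qquad |\bar P_n(Ig)-\bar P_ng|=o(r_n^{-3}). \tag{9}$$
The second holds uniformly in $g$, because $|g|\le2B/h_n$ and the irregular cubes have probability $o(1/n)$.

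Fix $s_1,s_2$. By a union bound, with probability tending to one (9) holds simultaneously for the following polynomially many functions, where $\theta$ and $\vartheta$ range over the grid:

1. $\omega_{\theta,\varepsilon}$, with $\varepsilon\le\varepsilon_0$ a multiple of $n^{-3}$;
2. $f_{n,\vartheta}-f_{n,\theta}$, with $\varepsilon=|\vartheta-\theta|\le\varepsilon_0$;
3. $(2Br_n)^{-1}g_{n,s_1,\theta}\,g_{n,s_2,\theta}$, with $\varepsilon=|s_1|/r_n$.

We work on this event.

*Step 3: The Definition holds in the larger filtration.* Let $\theta$ lie in a slightly smaller ball than $\mathcal N$, and let $n^{-2}\le\varepsilon\le\varepsilon_0/3$. Then $\omega_{\theta,\varepsilon}$ is at most twice a function in family 1 with radius at most $3\varepsilon$. The first bound in (9) and L(b) give
$$\bar P_n^*\omega_{\theta,\varepsilon}\le C\varepsilon. \tag{10}$$
Since $h_n\omega_{\theta,\varepsilon}^2\le2B\omega_{\theta,\varepsilon}$ and $1/(nr_n^2)\ge n^{-2}$, condition (ii) follows with smaller $\mathcal N$ and $\varepsilon_0$.

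For (i), round $\theta_n+u$ to the grid. By (10) and L(b), this costs $O(n^{-2})$ under both $\bar P_n^*$ and $\bar P_n$. Family 2 then gives, uniformly for small $u$,
$$\bar P_n^*(f_{n,\theta_n+u}-f_{n,\theta_n})=Q_n(\theta_n+u)-Q_n(\theta_n)+O\Big(\frac{|u|}{r_n\sqrt{\log n}}\Big)+o(r_n^{-2}).$$
Since $|u|/r_n\le|u|^2+r_n^{-2}$, (5) shows that (i) holds with linear coefficient $\nabla Q_n(\theta_n)$.

For (iii), write $g_i=g_{n,s_i,\theta_n}$. The sum in question equals
$$\bar P_n^*(g_1g_2)-\frac1n\sum_t(P_t^*g_1)(P_t^*g_2).$$
By family 3, the first term is $\bar P_n(g_1g_2)+o(1)$. This tends in probability to $H(s_1,s_2)$ by L(a) and the ergodic theorem. By L(b) and (10),
$$\max_t|P_t^*g_1|\le\frac{C}{(h_nr_n)^{1/2}\eta_n},\qquad \bar P_n^*|g_2|\le\frac{C(h_nr_n)^{1/2}}{r_n}.$$
So the second term is $O(1/(r_n\eta_n))=O(\log^{-2}n)$.

Theorem 1(b) now applies by (8). Since $\mathcal E_n\subset\mathcal F_0^*$, part (a) follows.

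*Step 4: The limit about $\theta_0$.* Part (a) gives, for each $\mu\in\mathbb R^d$,
$$Ee^{i\mu'r_n(\hat\theta-\theta_0)}=Ee^{i\mu'r_n(\theta_n-\theta_0)}\,Ee^{i\mu'S}+o(1).$$
Together with (6) and (8), this proves (c) and the sufficiency in (b).

Conversely, suppose the left side tends to $Ee^{i\mu'S}$. This characteristic function has no zeros near $\mu=0$. Hence $Ee^{i\mu'r_n(\theta_n-\theta_0)}\to1$ in a neighborhood of zero, which forces $r_n(\theta_n-\theta_0)\xrightarrow{p}0$. By (6) and (8), $r_n\Delta_n\xrightarrow{p}0$. □

## 4. Applications

In each example, $m=1$, $\Theta$ is compact and $\theta_0$ is interior. We specify $H$ through $\Lambda(s_1,s_2)=\operatorname{Var}\{Z(s_1)-Z(s_2)\}$, which determines it by polarization.

Consistency has the same proof in all three examples. We have $P_t\omega_{\theta,\varepsilon}\le\ell_t\varepsilon$ on all of $\Theta$, with $\ell_t$ stationary and integrable. For fixed $\theta$ and $\varepsilon$, the martingale averages $(\mathbb P_n-\bar P_n)f_{n,\theta}$ and $(\mathbb P_n-\bar P_n)\omega_{\theta,\varepsilon}$ have variance $O(1/(nh_n))$. The ergodic theorem and a finite cover of $\Theta$ then give uniform convergence of $\mathbb P_nf_{n,\theta}$ to a continuous limit. So it suffices that this limit has the unique maximizer $\theta_0$.

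### 4.1. Maximum score estimator

Consider the model $y_t=\mathbb I\{x_{1t}+x_{2t}'\theta_0+u_t\ge0\}$, where $x_{2t}$ may contain lagged outcomes, as in de Jong and Woutersen (2011). The criterion of Manski (1975) is
$$f_\theta=(2y-1)\mathbb I\{x_1+x_2'\theta\ge0\}.$$
Let $\mathcal F_t=\sigma(y_s,x_{1s},x_{2,s+1}:s\le t)$, and assume the following.

**(a)** The observations are stationary and ergodic, $E|x_{2t}|^2<\infty$, and $u_t$ has median zero given $x_{1t}$ and $\mathcal F_{t-1}$.

**(b)** Given $\mathcal F_{t-1}$, the index $x_{1t}+x_{2t}'\theta_0$ has a density $p_t$. Let $\kappa_t(v)$ be the mean of $2y_t-1$ given $\mathcal F_{t-1}$ and the index value $v$. Both functions are continuously differentiable, and $p_t,\dot p_t,\dot\kappa_t$ are bounded by a constant. The matrix $V=-E[\dot\kappa_t(0)p_t(0)x_{2t}x_{2t}']$ is nonsingular.

Here
$$q_t(\theta)=\int_{-x_{2t}'(\theta-\theta_0)}^\infty\kappa_t(v)p_t(v)\,dv.$$
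The median restriction gives $v\kappa_t(v)\ge0$. Thus $\theta_0$ maximizes every $q_t$, and $\Delta_n=0$ exactly. For $\theta\ne\theta_0$, we have $q_t(\theta)<q_t(\theta_0)$ with positive probability, because $V$ is nonsingular.

Assumption E(b) holds with $L_{n,0}=C|x_{20}|$. Dominated convergence gives E(a) and E(c), with
$$\Lambda(s_1,s_2)=E[p_t(0)|x_{2t}'(s_1-s_2)|]>0\qquad(s_1\ne s_2).$$
By Theorem 2, $n^{1/3}(\hat\theta-\theta_0)\xrightarrow{d}S$. Under (a) and (b), therefore, the limit for independent data holds however persistent the regressors are.

### 4.2. Modal regression with long memory

Return to the prototype and write $u_t=e_t+v_t$, with $v_t=\sum_{j\ge1}a_je_{t-j}$. Assume the following.

**(a)** The $e_t$ are i.i.d. with mean zero and finite fourth moment. Their density $p$ is positive, $\dot p$ is bounded and uniformly continuous, and $|\dot p(e)|\le C(1+|e|)p(e)$. Also $a_j=O(j^{-\gamma})$ for some $\gamma>1/2$.

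**(b)** The regressors are bounded, stationary, ergodic and independent of $\{e_t\}$, and $Ex_tx_t'$ is nonsingular.

**(c)** The function $b\mapsto P\{|u_t-b|\le1\}$ has its unique maximum at zero, with second derivative $-\lambda<0$ there.

Normal and logistic innovations satisfy the density conditions in (a), as do Student innovations with more than four degrees of freedom.

We verify Assumption L with $w_t=(x_t,v_t)$. Put $\kappa(v)=p(1-v)-p(-1-v)$. Then
$$\nabla q_t(\theta)=x_t\,\kappa(v_t-x_t'(\theta-\theta_0)),\qquad E\kappa(v_t)=0,\qquad E\dot\kappa(v_t)=\lambda.$$
This gives L(c), and E(a) with $V=-\lambda Ex_tx_t'$. Since $p$ is Lipschitz,
$$P_t(g_{n,s_1,\theta}-g_{n,s_2,\theta})^2\to|x_t'(s_1-s_2)|\{p(1-v_t)+p(-1-v_t)\}$$
uniformly as $n\to\infty$ and $\theta\to\theta_0$. This gives L(a), and $\Lambda(s_1,s_2)>0$ for $s_1\ne s_2$.

For L(b), note that $\omega_{\theta,\varepsilon}(w,\cdot)$ is at most one and is supported on two intervals of length $O(\varepsilon)$. Call a cell regular if it meets $[-1/\eta_n,1/\eta_n]$. On such a cell $\log p$ varies by at most a constant, so the conditional density is at most $C/\eta_n$. The other cells have total probability at most $\eta_n^4Ee_0^4=o(1/n)$. Hence Theorem 3 applies.

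**Corollary.** *In addition to (a)–(c), suppose that the first regressor equals one, that $\operatorname{Cov}(x_0,x_j)=o(j^{-2/3})$, and that $a_j\sim aj^{-\gamma}$ with $a\ne0$ and $1/2<\gamma<1$. Let subscripts 1 and 2 denote the intercept and the slopes. Then, for every such $\gamma$,*
$$n^{1/3}(\hat\theta_2-\theta_{02})\xrightarrow{d}S_2.$$
*Let $\bar v_n=n^{-1}\sum_tv_t$ and $\sigma^2=\lim n^{2\gamma-1}\operatorname{Var}(\bar v_n)\in(0,\infty)$, and let $G\sim N(0,\sigma^2)$ be independent of $S$. Then*
$$\begin{aligned}
n^{1/3}(\hat\theta_1-\theta_{01})&\xrightarrow{d}S_1&&\text{if }\gamma>5/6,\\
n^{1/3}(\hat\theta_1-\theta_{01})&\xrightarrow{d}S_1+G&&\text{if }\gamma=5/6,\\
n^{\gamma-1/2}(\hat\theta_1-\theta_{01})&\xrightarrow{d}G&&\text{if }\gamma<5/6.
\end{aligned}$$

*Proof.* As in (6), with probability tending to one the equation $\sum_t\kappa(v_t-\alpha)=0$ has a root
$$\alpha_n=\{\lambda+o_p(1)\}^{-1}\,n^{-1}\sum_t\kappa(v_t).$$
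This root depends only on $\{e_t\}$. With $\iota=(1,0,\dots,0)'$,
$$\nabla Q_n(\theta_0+\alpha_n\iota)=\frac1n\sum_t(x_t-Ex_t)\kappa(v_t-\alpha_n).$$
Given $\{e_t\}$, the right side has second moment at most $Cn^{-2}\sum_{s,t}|\operatorname{Cov}(x_s,x_t)|=o(n^{-2/3})$. By (5),
$$\bar\theta_n=\theta_0+\alpha_n\iota+o_p(n^{-1/3}). \tag{11}$$
Theorem 3(a) now gives the result for the slopes.

For the intercept we need a case of the reduction principle of Ho and Hsing (1997), which we prove directly. Let $\chi(v)=\kappa(v)-\lambda v$, so that $E\chi(v_t)=E\dot\chi(v_t)=0$. Let $\tilde v_t$ be $v_t$ with $e_0$ replaced by an independent copy $\tilde e_0$. For $t\ge1$,
$$(E_0-E_{-1})\chi(v_t)=a_tE_0\Big[(e_0-\tilde e_0)\int_0^1\dot\chi(\tilde v_t+y(v_t-\tilde v_t))\,dy\Big].$$

As $t\to\infty$, the argument of $\dot\chi$ differs by $o_p(1)$, uniformly in $y$, from $v_t^+=\sum_{1\le j<t}a_je_{t-j}$. This variable is independent of $\mathcal F_0$ and $\tilde e_0$, and $E\dot\chi(v_t^+)\to0$. Since $\dot\chi$ is bounded and uniformly continuous, dominated convergence gives
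$$\|(E_0-E_{-1})\chi(v_t)\|_2=o(t^{-\gamma}).$$
Orthogonality of the projections $E_i-E_{i-1}$ and the summation in (7) then yield $\operatorname{Var}\{n^{-1}\sum_t\chi(v_t)\}=o(n^{1-2\gamma})$. Thus $\alpha_n=\bar v_n+o_p(n^{1/2-\gamma})$.

Standardized partial sums of a linear process with i.i.d. square integrable innovations are asymptotically normal whenever their variance diverges (Ibragimov and Linnik, 1971, Theorem 18.6.5). Hence $n^{\gamma-1/2}\alpha_n\xrightarrow{d}G$. The three cases follow from (11) and Theorem 3(a), which also gives the independence when $\gamma=5/6$. □

For smooth estimators, it is known that slopes can keep their usual rate under long memory (Robinson and Hidalgo, 1997). Here, when $\gamma<5/6$, the slopes keep their cube root law although $n^{1/3}|\hat\theta-\theta_0|\to\infty$ in probability.

### 4.3. Local predictive intervals

A fixed-length version of the predictor of Polonik and Yao (2000) uses
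$$f_{n,\theta}(x,y)=h_n^{-1}K\Big(\frac{x-x_*}{h_n}\Big)\mathbb I\{|y-\theta|\le1\},\qquad h_n\to0.$$
Here $K$ is a bounded symmetric density with compact support. Let $\{(x_t,y_t)\}$ be stationary and ergodic. Suppose its conditional density $p_t(x,y)$ given the past has continuous derivatives of orders zero to two, all bounded by a constant. Suppose also that $\theta\mapsto\int_{\theta-1}^{\theta+1}Ep_t(x_*,y)\,dy$ has the unique maximizer $\theta_0$, with second derivative $V<0$ there.

A change of variables gives
$$q_{n,t}(\theta)=\int K(a)\int_{\theta-1}^{\theta+1}p_t(x_*+h_na,y)\,dy\,da.$$
The same substitution and the bounds on $p_t$ verify Assumption E, with
$$D_t=p_t(x_*,\theta_0+1)-p_t(x_*,\theta_0-1),\qquad \Delta_n=\frac1n\sum_tD_t+O(h_n^2),$$
$$\Lambda(s_1,s_2)=|s_1-s_2|\;E\{p_t(x_*,\theta_0+1)+p_t(x_*,\theta_0-1)\}\int K^2.$$
The last expectation is positive. Otherwise the nonnegative function $Ep_t(x_*,\cdot)$ would have zero derivative at $\theta_0\pm1$, and $V$ would vanish. So $S$ is a multiple of a Chernoff variable.

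Suppose $\operatorname{Cov}(D_0,D_j)=O(j^{-\nu})$ for some $\nu\in(0,1)$. Theorem 2 gives $(nh_n)^{1/3}(\hat\theta-\theta_0)\xrightarrow{d}S$ whenever
$$nh_n\to\infty,\qquad nh_n^7\to0,\qquad nh_n=o(n^{3\nu/2}).$$
Without any covariance decay, we still have $n^{-1}\sum_tD_t\to0$ in $L_1$. The same limit therefore holds for every process of this subsection, provided $nh_n\to\infty$ slowly enough. This parallels the smoothing dichotomy that Csörgő and Mielniczuk (1999) found for kernel regression.
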